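\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\kNN}{\mathsf{kNN}}
\newcommand{\mpPTF}{\mathsf{mpPTF}}
\newcommand{\CNT}{\mathsf{CNT}}
\newcommand{\RR}{\mathbb{R}}

\title{Learning Nearest Neighbor Representations with Few Minority Anchors, and Boolean Functions of Few Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest neighbor representation computes a Boolean function by returning the label of the anchor closest to the input. DiCicco, Podolskii and Reichman asked when a small representation of this kind makes a function learnable.

We show that it suffices for \emph{one} of the two labels to have few anchors. Functions on $\{0,1\}^n$ represented by $m$ real anchors, at most $r$ of which carry the rarer label, are PAC learnable under every distribution in time
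\[
\exp\big(O(r\, n^{1-1/(5r+4)}\log n\log m)\big)
\]
for constant error, counting real arithmetic operations. No margin or bound on the bit-complexity of the anchors is assumed. For $m=\mathrm{poly}(n)$, this is $2^{n^{1-\Omega(1)}}$ when $r$ is constant and $2^{o(n)}$ when $r\le \log n/(20\log\log n)$.

The same bound holds for every Boolean function of $r$ polytopes with $m$ facets in total. This includes $\mathsf{OR}\circ\mathsf{AND}\circ\mathsf{THR}$ circuits of top fan-in $r$ and linear decision lists with $r$ blocks. Our main tool finds, without using labels, a dense region lying almost entirely on a prescribed side of an unknown hyperplane. Some restriction on $r$ is likely necessary: if learning with errors is nearly exponentially hard, then representations with $2n+1$ anchors cannot be learned in time $2^{n^{1-\Omega(1)}}$.
\end{abstract}

\section{Introduction}

A concise representation of a function guarantees that few examples are needed to learn it. It says much less about how long learning takes. The gap is especially wide for models built from linear inequalities. One halfspace is learned by linear programming, whereas for an intersection of two halfspaces no distribution-free algorithm with running time $2^{o(n)}$ was known until recently~\cite{APS}.

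We study this gap for the nearest neighbor rule. A \emph{nearest neighbor representation} of $f:\{0,1\}^n\to\{0,1\}$ is a set of labeled points in $\RR^n$, called anchors, such that the anchor closest to $x$ has label $f(x)$. The model is due to Hajnal, Liu and Tur\'an~\cite{HLT}. DiCicco, Podolskii and Reichman~\cite{DPR} related it to min-plus polynomial threshold functions and to threshold circuits. They closed by asking for which classes of functions polynomially many anchors lead to efficient learning.

Geometrically, $f^{-1}(1)$ is a union of polytopes, one for each positive anchor, and each has at most one facet per negative anchor. A positive example does not reveal which polytope contains it, and a negative example does not reveal which facets it violates. We show that both difficulties can be overcome when the polytopes are few, even if they have a very large number of facets with arbitrary weights.

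\paragraph{Our results}
Write
\[
T(n,m,r)=\exp\big(O(r\,n^{1-1/(5r+4)}\log n\log m)\big).
\]
We give an improper, distribution-free PAC learner over $\{0,1\}^n$ that uses random examples only. It performs $T(n,m,r)\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$ real arithmetic operations on each of the following classes (Theorem~\ref{th:main} and Corollary~\ref{cor:classes}):
\begin{itemize}
\item Nearest neighbor representations with $m$ anchors, at most $r$ of which have the rarer label.
\item Arbitrary Boolean functions of $r$ polytopes with $m$ facets in total.
\item Linear decision lists of length $m$ whose outputs form at most $r$ constant blocks.
\end{itemize}
With $2r^2$ in place of $r$, the first item extends to tie-free $k$-nearest neighbors representations, for every $k$. For constant $r$, the running time is $2^{n^{1-\Omega(1)}}$ even when $m=2^{n^{c}}$, for a constant $c>0$ depending on $r$.

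The algorithm rests on an \emph{isolation theorem} (Theorem~\ref{th:isolation}). Suppose an unknown halfspace $H$ has noticeable mass under a known distribution on the cube. We can then guess a region of subexponentially small mass that lies almost entirely inside $H$, and the guess succeeds with subexponentially small probability. It matters that we can prescribe the side of the hyperplane. A region outside one facet of a polytope determines the value of the whole polytope, while a region inside one facet leaves all the others undecided.

We also observe that, assuming nearly exponential hardness of learning with errors, time $2^{n^{1-\Omega(1)}}$ is impossible for $r=n$ (Theorem~\ref{th:hard}). We do not settle the range between $r\approx\log n/\log\log n$ and $r=n$, and we do not claim that our exponent is optimal.

\paragraph{Related work}
The standard approach to distribution-free learning represents the target as the sign of a low-degree polynomial, as for DNFs in~\cite{KS04}. This already fails for three anchors, since an intersection of two halfspaces on the cube can require degree $\Omega(n)$~\cite{Sherstov}.

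Two recent algorithms are closest to ours. Alman, Patel and Servedio~\cite{APS} learn any function of $k$ halfspaces over $\RR^n$ in time $2^{\sqrt n(\log n)^{O(k)}}$. This is nontrivial only for $k=O(\log n/\log\log n)$, so it does not reach polytopes with many facets. They cut the data with a random Gaussian halfspace that, by luck, correlates with a target halfspace. We borrow this step. In their analysis, the distribution decides on which side of the target the resulting region lies.

Patel and Vempala~\cite{PV} learn a single polytope with $m$ facets and margin $\rho$ in time roughly $\exp(O(\sqrt{n\log(1/\rho)\log m}))$. This covers polynomially bounded weights on the cube, but not arbitrary weights. From them we borrow the idea of guessing a sublinear number of examples that violate the same facet. They also use the fact that every positive example satisfies every facet, which is false for a union of two polytopes. Both~\cite{APS} and~\cite{PV} obtain exponent $\tilde O(\sqrt n)$ in their basic cases, which is better than ours there. For one polytope on the cube, this exponent is necessary for statistical query algorithms~\cite{KS07}.

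The agnostic learner of~\cite{Agn} handles De Morgan formulas with $n^{2-\beta}$ halfspace leaves, and arbitrary functions of $n^{1-\beta}$ halfspaces, over the cube in time $2^{O(n/\log\log n)}$. To our knowledge, no published algorithm learns a union of two polytopes with $n^2$ facets each in time $2^{o(n)}$.

Our proof adapts three further known ideas. These are iterative outlier removal~\cite{BFKV,DV}, the subset-sum argument used to bound inference dimension~\cite{KLMZ}, and the passage to a spread subfamily used for sunflowers~\cite{ALWZ}. Theorem~\ref{th:hard} adapts the reduction of Klivans and Sherstov~\cite{KS09}. Linear decision lists with few blocks are studied by Podolskii and Prior~\cite{PP}, and the bit-complexity of anchors by Kilic, Sima and Bruck~\cite{KSB}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and states the facts we cite. Section~\ref{sec:classes} states the main theorem and applies it to nearest neighbors. Section~\ref{sec:isolation} presents the isolation theorem and derives the main theorem from it. Section~\ref{sec:hard} contains the hardness result. The proofs behind the isolation theorem are in Appendix~\ref{sec:proofs}.

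\section{Preliminaries}\label{sec:prelim}

We use the following conventions.

\medskip
\begin{tabular}{|l}
Logarithms are base $2$, and $\Delta(x,y)=\|x-y\|_2^2$.\\
We set $d=n+1$ and identify $x\in\{0,1\}^n$ with $(x_0,x)\in\{0,1\}^d$, where $x_0=1$.\\
A \emph{linear form} is a linear map $\RR^d\to\RR$, so it may have a constant term.\\
For a distribution $\nu$ on the cube, $\nu|R$ is $\nu$ conditioned on $R$.\\
We abbreviate $\nu(\{x:F(x)\ge a\})$ to $\nu(F\ge a)$.\\
\end{tabular}

\subsection{Boolean functions}

A \emph{halfspace} is a set $\{x\in\{0,1\}^n: L(x)>0\}$, where $L$ is a linear form with real coefficients. Since the cube is finite, weak inequalities define the same sets. A \emph{polytope with $m$ facets} is an intersection of $m$ halfspaces.

\begin{definition}[\cite{HLT}]
An \emph{$\NN$ representation} of $f$ consists of disjoint finite sets $P,N\subseteq\RR^n$ of anchors. Every anchor closest to $x$ must lie in $P$ if $f(x)=1$, and in $N$ if $f(x)=0$.

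In a \emph{$\kNN$ representation}, $f(x)=1$ exactly when at least half of the $k$ closest anchors lie in $P$. We require it to be \emph{tie-free}: for every $x$, these $k$ anchors are strictly closer than all others.

In both cases, the \emph{minority anchors} are the members of the smaller of $P$ and $N$.
\end{definition}

\begin{definition}[\cite{HP}]
A \emph{min-plus polynomial threshold function} ($\mpPTF$) is defined by $f(x)=1\iff \min_i L_i(x)\le\min_j L'_j(x)$. The linear forms $L_i$ and $L'_j$ are its \emph{terms}.
\end{definition}

\begin{definition}
A \emph{linear decision list} is a sequence of halfspaces, each with an output bit. It returns the bit of the first halfspace containing the input, or $0$ if there is none. A \emph{block} is a maximal run of consecutive halfspaces with the same bit.
\end{definition}

Our hypotheses are built from the following sets.

\begin{definition}
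A \emph{quadric} is a set $\{x\in\{0,1\}^n:q(x)\ge0\}$, where $q$ has degree at most two. A \emph{basic set} is a Boolean combination of at most four quadrics.
\end{definition}

Quadrics are halfspaces in $O(n^2)$ dimensions restricted to $2^n$ points. Hence there are $2^{O(n^3)}$ basic sets.

\subsection{Learning}

A PAC learner~\cite{Valiant} receives independent examples $(x,f(x))$, with $x$ drawn from an unknown distribution on $\{0,1\}^n$. With probability at least $1-\delta$, it must output a hypothesis of error at most $\epsilon$ that can be evaluated within its time bound.

We count a real arithmetic operation, comparison or square root as one step. The same goes for drawing a standard Gaussian or sampling from an explicit distribution. A distribution $\nu$ is \emph{explicit} if it is given as a list of points with rational probabilities, and $|\nu|$ denotes the bit length of that list. All linear programs that we solve have rational data.

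\begin{fact}[Rounding~\cite{Khachiyan}]\label{fact:round}
Given a nonempty $S\subseteq\{0,1\}^d\setminus\{0\}$ with linear span $V$, one can compute in polynomial time a linear bijection $M:V\to\RR^{\dim V}$ such that the ellipsoid $E_S=\{x\in V:\|Mx\|_2\le1\}$ satisfies
\[
S\subseteq E_S\subseteq\sqrt{2d}\cdot\mathrm{conv}(S\cup -S).
\]
In particular, $\max_{E_S}|F|\le\sqrt{2d}\max_S|F|$ for every linear form $F$.
\end{fact}

The points of the cube in $E_S$ form an intersection of two quadrics.

\begin{fact}[Boosting~\cite{FS,AHK}]\label{fact:boost}
Give each point of a labeled set $X\subseteq\{0,1\}^n$ weight $1$. In each round, obtain a hypothesis with weighted error at most $1/2-\gamma$, and multiply the weight of every correctly classified point by $1-\gamma$. After $O(n/\gamma^2)$ rounds, the majority vote of the hypotheses is correct on all of $X$.
\end{fact}

\begin{fact}[Occam's razor~\cite{BEHW}]\label{fact:occam}
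Let $\mathcal G$ be a finite class, and draw at least $\epsilon^{-1}\ln(|\mathcal G|/\delta)$ examples. With probability at least $1-\delta$, every member of $\mathcal G$ consistent with the examples has error at most $\epsilon$.
\end{fact}

\section{Nearest neighbors vs.\ functions of polytopes}\label{sec:classes}

In this section we introduce one class that contains all the models above and state our learning theorem for it.

\begin{definition}
A function $f$ belongs to $\CNT(m,r)$ if there are lists $\mathcal H_1,\mathcal H_2,\dots$ of halfspaces, of total length at most $m$, and positive integers $t_1,t_2,\dots$ with $\sum_it_i\le r$, such that $f(x)$ is determined by the truncated counts
\[
\min\big\{t_i,\ |\{H\in\mathcal H_i:x\in H\}|\big\},\qquad i=1,2,\dots
\]
\end{definition}

\begin{theorem}\label{th:main}
For all $n,m\ge2$ and $r\ge1$, the class $\CNT(m,r)$ is PAC learnable under every distribution on $\{0,1\}^n$ in time
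\[
\exp\big(O(r\,n^{1-1/(5r+4)}\log n\log m)\big)\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta)).
\]
The implied constants are absolute.
\end{theorem}

The proof is in Section~\ref{sec:learning}. We first record the consequences.

\begin{corollary}\label{cor:classes}
The time bound of Theorem~\ref{th:main} holds for the following functions on $\{0,1\}^n$.
\begin{enumerate}
\item Boolean functions of $r$ polytopes with $m$ facets in total.
\item Linear decision lists of length $m$ with at most $r$ blocks.
\item $\mpPTF$s with $m$ terms, of which at most $r$ are on one of the two sides.
\item Functions with an $\NN$ representation having $m$ anchors and at most $r$ minority anchors.
\end{enumerate}
With $2r^2$ in place of $r$ in the time bound, item 4 also holds for $\kNN$ representations, for every $k$.
\end{corollary}

\begin{proof}
For item 1, let $\mathcal H_i$ list the complements of the facets of the $i$'th polytope, and set $t_i=1$. For item 2, let $\mathcal H_i$ be the $i$'th block, and set $t_i=1$.

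For item 3, suppose the left side has at most $r$ terms. Then $f^{-1}(1)$ is the union over $i$ of the polytopes $\{x:L_i(x)\le L'_j(x)\text{ for all }j\}$. These have at most $m^2$ facets in total, which changes $\log m$ by a constant factor. If the right side has at most $r$ terms, argue in the same way about $f^{-1}(0)$. Item 4 follows because $\Delta(x,p)=\sum_i(1-2p_i)x_i+\|p\|_2^2$ is a linear form on the cube~\cite{HLT,DPR}.

Finally, consider a $\kNN$ representation. If $k>2r$, then $f$ is constant. Otherwise, $f(x)$ is determined by which minority anchors are among the $k$ nearest. An anchor $p$ is among them exactly when fewer than $k$ anchors $q$ satisfy $\Delta(x,q)<\Delta(x,p)$. Using one list for each minority anchor, truncated at $k$, gives $f\in\CNT(m^2,2r^2)$.
\end{proof}

\section{Isolating an unknown halfspace}\label{sec:isolation}

Throughout this section and the appendix, $C$ is a sufficiently large absolute constant, and $n,b,U,B$ are positive integers with
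\begin{equation}\label{eq:params}
n\ge C,\qquad U\ge C(b+\log n),\qquad U^3\le B\le n.
\end{equation}
The unknown halfspace will have mass at least $2^{-b}$, and $2^{-B}$ is the fraction of the region that may lie outside it. The parameter $U$ is roughly the factor saved in the exponent of the running time.

\begin{theorem}[Isolation]\label{th:isolation}
Assume~\eqref{eq:params}. There is a randomized procedure that takes an explicit distribution $\nu$ on $\{0,1\}^n$, runs in time $\mathrm{poly}(|\nu|,2^{U^2})$, and outputs an intersection $R$ of at most $n$ basic sets. For every halfspace $H$ with $\nu(H)\ge2^{-b}$, the output satisfies
\[
\nu(R)\ge2^{-BU^5/2}\qquad\text{and}\qquad\nu(R\setminus H)\le2^{-B}\,\nu(R)
\]
with probability at least $\exp\big(-O(nb\log n/U+BU^5)\big)$.
\end{theorem}

The procedure has two stages, which we describe next. Both lemmas below, and Theorem~\ref{th:isolation}, are proved in Appendix~\ref{sec:proofs}.

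\subsection{Finding the right scale}

The form defining $H$ may be exponentially smaller in magnitude inside $H$ than outside it. The first stage removes most of this imbalance. We guess the average $c$ of about $n\log n/U$ points of $H$. We then delete outliers until, in every direction, the remaining data has noticeable mass at a noticeable distance beyond $c$. The deletions cannot remove everything: sums of Boolean vectors take few values, so many other tuples from $H$ have the same average, and most of these tuples survive.

\begin{lemma}\label{lem:scale}
There is a randomized procedure, running in time $\mathrm{poly}(|\nu|,n)$, that outputs a basic set $E$ with the following property. Let $H$ be a halfspace with $\nu(H)\ge2^{-b}$. With probability at least $2^{-O(nb\log n/U)}$, we have $\nu(E)\ge2^{-U}$ and one of the following holds:
\begin{enumerate}
\item $E\subseteq H$.
\item There is a linear form $F$ such that $\{F\ge0\}\subseteq H$ on the cube, $|F|\le1$ on $E$, and $\nu(E\cap\{F\ge2^{1-U}\})\ge2^{-U}$.
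\end{enumerate}
\end{lemma}

\subsection{Moving mass across the hyperplane}

The second stage repeats the following \emph{random cut} of the current distribution $\nu$. It has a parameter $\tau>0$ with $\tau^2\ge U^5$.
\begin{enumerate}
\item Choose $\sigma$ uniformly from $\{1,2,4,\dots,2^{U^2}\}$. Let $S$ consist of $\sigma$ independent samples from $\nu$.
\item Compute $M$ and $E_S$ by Fact~\ref{fact:round}. For $x\in E_S$, define the unit vector
\[
\phi(x)=\Big(Mx,\ \sqrt{1-\|Mx\|_2^2}\Big).
\]
\item Draw a standard Gaussian vector $g$. Output $R=\{x\in E_S\cap\{0,1\}^n:\langle g,\phi(x)\rangle\ge\tau\}$.
\end{enumerate}
Isolating the square root and squaring expresses the last condition by two quadrics, so $R$ is a basic set.

A lucky cut pushes the distribution toward larger values of $F$.

\begin{lemma}\label{lem:cut}
Let $F$ be a linear form with $|F|\le1$ on the support of $\nu$. Suppose that $\beta\ge-1$, that $a-\beta\ge2^{-2U}$, and that
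\[
\nu(F<\beta)\le2^{-U^2},\qquad\nu(F\ge a)\ge2^{-5U}.
\]
Then there is an integer $i\ge0$ such that the following holds for $W=2^i(a-\beta)$. With probability at least $\exp(-3\tau^2-128dU^4/\tau^2)$, the random cut $R$ has $\nu(R)\ge e^{-\tau^2}$, and $\nu'=\nu|R$ satisfies:
\begin{enumerate}
\item[(a)] $\nu'(F<\beta+3W/4)\le2^{-U^2}$.
\item[(b)] $\nu'(F\ge\beta+W)\ge\nu(F\ge\beta+W)/16$.
\item[(c)] If $\beta\ge0$, then $\nu'(F<0)\le2^{-U^2(\beta+W)/W}\,\nu(F<0)$.
\end{enumerate}
\end{lemma}

Once $\beta$ is positive, every lucky cut makes one of two kinds of progress. If $W$ is large compared with $\beta$, then (a) raises $\beta$ substantially. If $W$ is small, then (c) removes much of the mass outside $H$. As a result, about $\sqrt B$ cuts suffice, and the exponent of the mass lost in Theorem~\ref{th:isolation} is only linear in $B$. This linear dependence is what allows $r$ to grow almost logarithmically.

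\subsection{From isolation to learning}\label{sec:learning}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $U=\lfloor n^{1/(5r+4)}\rfloor$ and $b=\lceil\log(8m)\rceil$. If $n<C$ or $U<C(b+\log n)$, then the claimed bound allows time $2^{O(n)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$, and memorizing the examples suffices. Otherwise, put $B_i=U^{5i-2}$. Then $B_1=U^3$ and $B_{r+1}\le n/U$, so \eqref{eq:params} holds for each of $B_1,\dots,B_r$.

\medskip
\emph{A region on which $f$ is nearly constant.}
Let $f\in\CNT(m,r)$, and let $\nu$ be explicit. Call the procedure of Theorem~\ref{th:isolation} $r$ times, with $B=B_r,B_{r-1},\dots,B_1$ in that order. Each call receives $\nu$ conditioned on the earlier outputs, and we stop if these have mass zero. Let $R_j$ be the intersection of the first $j$ outputs, with $R_0=\{0,1\}^n$.

We claim that, with probability at least $\exp(-O(rnb\log n/U))$, some $R_j$ has $\nu(R_j)\ge2^{-n/U}$ and $f$ takes a single value with probability at least $3/4$ under $\nu|R_j$.

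For the analysis, we select halfspaces from the lists of $f$, one for each call. Call $\mathcal H_i$ \emph{full} once $t_i$ of its members have been selected. After $j$ calls, look for an unselected member $H$ of a list that is not full, with $(\nu|R_j)(H)\ge2^{-b}$. If there is none, stop. Otherwise select $H$, and require that the next call satisfy the conclusion of Theorem~\ref{th:isolation} for $H$. Since $\sum_it_i\le r$, we stop at some $j\le r$. Since $B_iU^5\le n/U$ for $i\le r$, all the requirements are met with the claimed probability.

Suppose they are met. The call with parameter $B_i$ retains at least a $2^{-B_{i+1}/2}$ fraction of the mass. Summing a geometric series, the calls with parameters $B_{i-1},\dots,B_1$ together retain at least a $2^{-2B_i/3}$ fraction. This has two consequences. First, $\nu(R_j)\ge2^{-B_{r+1}}\ge2^{-n/U}$. Second, the halfspace selected for the call with parameter $B_i$ has mass at least $1-2^{-B_i/3}$ under $\nu|R_j$.

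Thus, under $\nu|R_j$, a point lies in all selected halfspaces with probability at least $7/8$. Because we stopped, the unselected members of lists that are not full have total mass at most $m2^{-b}\le1/8$. So with probability at least $3/4$, every truncated count equals the number of selected members of its list. This determines $f$ and proves the claim.

\medskip
\emph{A weak learner.}
For $R_j$ as in the claim, predict the more likely label on $R_j$, and the more likely label on its complement. The error is at most $1/2-\nu(R_j)/4\le1/2-\gamma$, where $\gamma=2^{-\lceil n/U\rceil-2}$. Given the labels on the support of $\nu$, we can compute this error exactly. Therefore $\exp(O(rnb\log n/U))\cdot\log(1/\delta')$ repetitions find such a hypothesis with probability at least $1-\delta'$. It is specified by two bits and at most $rn$ basic sets, so it lies in a fixed class of size $2^{O(rn^4)}$.

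\medskip
\emph{A strong learner.}
Draw $O(\epsilon^{-1}(rn^5\gamma^{-2}+\log(1/\delta)))$ examples, and apply Fact~\ref{fact:boost} to the set of points drawn. Choose $\delta'$ so that all $O(n/\gamma^2)$ rounds succeed with probability at least $1-\delta/2$. The weights remain rational, of bit length $\mathrm{poly}(n,1/\gamma)$. The final vote is consistent with the examples and belongs to a class of size $2^{O(rn^5/\gamma^2)}$. By Fact~\ref{fact:occam}, its error exceeds $\epsilon$ with probability at most $\delta/2$. Since $U^2\le n/U$, the total time is as claimed.
\end{proof}

\section{Hardness when both labels have many anchors}\label{sec:hard}

We use the following strong form of the learning with errors assumption~\cite{Regev}, in the same model of computation as the learner.

\begin{assumption}\label{as:lwe}
For each dimension $\ell$, there are an even modulus $q\le\mathrm{poly}(\ell)$ and a distribution $\chi$ on integers of magnitude less than $q/8$ with the following property. Let $s\in\mathbb Z_q^\ell$ be a uniform secret, and consider samples $(a,\langle a,s\rangle+e\bmod q)$, where $a$ is uniform and $e\sim\chi$. For every $c>0$, no algorithm running in time $2^{O(\ell^{1-c})}$ distinguishes such samples from uniform ones with advantage $1/3$.
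\end{assumption}

\begin{theorem}\label{th:hard}
Under Assumption~\ref{as:lwe}, there is no $c>0$ for which $\NN$ representations with $2n+1$ anchors are PAC learnable in time $2^{O(n^{1-c})}$, even for $\epsilon=\delta=1/20$.
\end{theorem}

\begin{proof}
Given a sample $(a,z)$, choose a uniform bit $y$. Let $x\in\{0,1\}^n$ be the binary encoding of $(a,\,z+yq/2\bmod q)$, so that $n=O(\ell\log\ell)$. Give the learner the example $(x,y)$. If the samples are uniform, then $y$ is independent of $x$.

Otherwise, there is a nonzero $w\in\{0,\dots,q-1\}^n$, depending only on $s$, such that $\langle w,x\rangle\equiv e+yq/2\pmod q$. For $j=0,\dots,2n$, place an anchor with label $j\bmod2$ at $p_j=(jq/2+1/8)\,w/\|w\|_2^2$. Up to a term independent of $j$,
\[
\Delta(x,p_j)=\big(\langle w,x\rangle-jq/2-1/8\big)^2/\|w\|_2^2.
\]
Since $\langle w,x\rangle$ is an integer, there are no ties on the cube, and these anchors represent a Boolean function. On our examples, $\langle w,x\rangle=jq/2+e$ for some $0\le j\le 2n$ with $j\equiv y\pmod2$. So the nearest anchor has label $y$.

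Run the learner up to its time bound and test its hypothesis on a fresh example, predicting at random if it has produced none. The prediction is correct with probability at least $0.9$ in one case and exactly $1/2$ in the other. The test takes time $2^{O(\ell^{1-c/2})}$, contradicting the assumption.
\end{proof}

\section{Conclusion}

We have shown that a nearest neighbor classifier with polynomially many anchors is learnable over the cube in subexponential time when one label has few anchors, whatever their precision. Several questions remain. Is time $2^{n^{1-\Omega(1)}}$ possible with $n^{\Omega(1)}$ minority anchors? Our method stops short of this because each call to the isolation procedure must be accurate enough to survive all later calls. Can a union of two polytopes be learned in time $2^{\tilde O(\sqrt n)}$? Finally, the first stage relies on sums of inputs taking few values, and it would be interesting to prove Theorem~\ref{th:main} for arbitrary real inputs.

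\begin{thebibliography}{99}
\bibitem{APS} J.~Alman, S.~Patel, R.~Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 2021.
\bibitem{AHK} S.~Arora, E.~Hazan, S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 2012.
\bibitem{BFKV} A.~Blum, A.~Frieze, R.~Kannan, S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 1987.
\bibitem{DPR} M.~DiCicco, V.~Podolskii, D.~Reichman. Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740, 2024.
\bibitem{DV} J.~Dunagan, S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 2004.
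\bibitem{FS} Y.~Freund, R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 1997.
\bibitem{HLT} P.~Hajnal, Z.~Liu, G.~Tur\'an. Nearest neighbor representations of Boolean functions. \emph{Information and Computation}, 2022.
\bibitem{HP} K.~A.~Hansen, V.~Podolskii. Polynomial threshold functions and Boolean threshold circuits. \emph{Information and Computation}, 2015.
\bibitem{KLMZ} D.~Kane, S.~Lovett, S.~Moran, J.~Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem{Khachiyan} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research}, 1996.
\bibitem{KSB} K.~M.~Kilic, J.~Sima, J.~Bruck. On the information capacity of nearest neighbor representations. \emph{ISIT}, 2023.
\bibitem{KS04} A.~Klivans, R.~Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{Journal of Computer and System Sciences}, 2004.
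\bibitem{KS07} A.~Klivans, A.~Sherstov. Unconditional lower bounds for learning intersections of halfspaces. \emph{Machine Learning}, 2007.
\bibitem{KS09} A.~Klivans, A.~Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{Journal of Computer and System Sciences}, 2009.
\bibitem{PV} S.~Patel, S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
\bibitem{PP} V.~Podolskii, M.~Prior. Alternation depth of threshold decision lists. ECCC TR25-143, 2025.
\bibitem{Regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 2009.
\bibitem{Sherstov} A.~Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. \emph{Combinatorica}, 2013.
\bibitem{Valiant} L.~Valiant. A theory of the learnable. \emph{Communications of the ACM}, 1984.
\bibitem{Agn} Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
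\end{thebibliography}

\appendix

\section{Omitted proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:scale}}

Set
\[
s=\lceil4d\log d/U\rceil,\qquad\kappa=2^{U/2},\qquad D=\lceil2d\log d\rceil,\qquad\zeta=2^{-\lceil3U/4\rceil}.
\]
By~\eqref{eq:params}, we have $s+1\le d$, and so $\kappa^s\ge d^{2d}>2(s+1)^d$.

Let $\mu$ be a distribution on the cube. Call $c\in\RR^d$ \emph{central for $\mu$} if, for some $1\le j\le s$, there is a random tuple $(y_1,\dots,y_j)$ whose average is always $c$ and which satisfies $\Pr[y_i=x]\le\kappa\mu(x)$ for all $i$ and $x$. We first show that central points are easy to guess.

\begin{lemma}\label{lem:central}
With probability at least $1/2$, a sequence of $s$ independent samples from $\mu$ has a nonempty subsequence whose average is central for $\mu$.
\end{lemma}

\begin{proof}
Suppose that the sequences with no such subsequence have probability more than $1/2$. A sum of $s$ Boolean vectors takes at most $(s+1)^d$ values. Hence some family $\mathcal F$ of these sequences has a common sum and probability more than $\kappa^{-s}$.

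Consider a set $I\subseteq[s]$ and an assignment $u$ of points to the positions in $I$. Let $p(I,u)$ be the probability that filling the other positions independently from $\mu$ gives a member of $\mathcal F$. Choose $(I,u)$ to maximize $\kappa^{-|I|}p(I,u)$. The maximum exceeds $\kappa^{-s}$, as witnessed by $I=\emptyset$. Therefore $I\ne[s]$.

Fill the other positions at random, conditioned on obtaining a member of $\mathcal F$. The average of the new entries is a fixed vector $c$. By maximality, for each $i\notin I$,
\[
\Pr[y_i=x]=\mu(x)\,\frac{p(I\cup\{i\},(u,x))}{p(I,u)}\le\kappa\mu(x).
\]
Thus $c$ is central. It is also the average of a nonempty subsequence of a member of $\mathcal F$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
The procedure is as follows.
\begin{enumerate}
\item Draw $s$ independent samples from $\nu$. Let $c$ be the average of a uniformly random nonempty subsequence. Let $A$ be the support of $\nu$.
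\item Look for a linear form $G$ and a point $x^*\in A$ such that
\begin{equation}\label{eq:trim}
G(c)=0,\qquad|G(x^*)|=1,\qquad\sum_{x\in A}\nu(x)\max\{G(x),0\}\le\zeta.
\end{equation}
If they exist, delete from $A$ every $x$ with $|G(x)|\ge1/D$, and repeat this step.
\item Output $E=E_A\cap\{0,1\}^n$, or the empty set if $A$ is empty.
\end{enumerate}
For each $x^*$ and each choice of the sign of $G(x^*)$, condition~\eqref{eq:trim} is a linear program.

\medskip
\emph{There are fewer than $D$ rounds of deletion.}
Otherwise, let $(G_j,x_j^*)$ for $j=1,\dots,D$ be the pairs found in the first $D$ rounds. Since $D+1<d^2$, we have $(D+1)^d<2^D$. So two different subsets of the points $x_j^*$ have the same sum. If $j$ is the least index at which the subsets differ, then $x_j^*=\sum_{i>j}e_ix_i^*$ with $e_i\in\{-1,0,1\}$. Every later point survived round $j$, so $|G_j(x_i^*)|<1/D$ for $i>j$. This gives $|G_j(x_j^*)|<1$, a contradiction. In particular, the procedure runs in polynomial time.

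\medskip
\emph{The final set $A$ has large mass.}
By Lemma~\ref{lem:central}, the point $c$ is central for $\nu|H$ with probability at least $2^{-sb}\cdot\frac12\cdot2^{-s}=2^{-O(nb\log n/U)}$. Assume that it is, and let $(y_1,\dots,y_j)$ be the corresponding random tuple. Then $\Pr[y_i=x]\le\kappa2^b\nu(x)$.

Consider a round that uses the form $G$. Suppose the tuple lies in $A$ before this round but not after it. Some entry has $|G(y_i)|\ge1/D$, and $\sum_iG(y_i)=jG(c)=0$. Hence $\sum_i\max\{G(y_i),0\}\ge1/D$. By~\eqref{eq:trim} and Markov's inequality, this happens with probability at most $Ds\kappa2^b\zeta$.

Summing over the rounds, the tuple leaves $A$ with probability at most $D^2d\,2^{b-U/4}\le1/2$, by~\eqref{eq:params}. So the final $A$ contains $y_1$ with probability at least $1/2$. Therefore $\nu(E)\ge\nu(A)\ge1/(2\kappa2^b)\ge2^{-U}$.

\medskip
\emph{One of the two alternatives holds.}
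Write $H=\{L>0\}$. Since $c$ is an average of points of $H$, we have $L(c)>0$. Let $G(x)=L(x)-L(c)x_0$. Then $G(c)=0$, and every point of the cube with $G(x)\ge0$ lies in $H$.

If $G$ vanishes on $A$, then it vanishes on the span of $A$, and so $E\subseteq H$. Otherwise, multiply $G$ by a positive number so that $\max_A|G|=1$. Because step 2 has ended, $\sum_{x\in A}\nu(x)\max\{G(x),0\}>\zeta$. It follows that $\nu(A\cap\{G\ge\zeta/2\})\ge\zeta/2\ge2^{-U}$. Take $F=G/\sqrt{2d}$. Then $|F|\le1$ on $E$ by Fact~\ref{fact:round}, and $\zeta/(2\sqrt{2d})\ge2^{1-U}$ by~\eqref{eq:params}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}

\begin{proof}
\emph{The choice of $W$.}
For $i\ge0$, let $p_i=\nu(F\ge\beta+2^i(a-\beta))$. Then $p_0\ge2^{-5U}$, and $p_i=0$ for $i>2U+1$. Choose $i$ to maximize $n^{5i}p_i$. Put $W=2^i(a-\beta)$, $Z=\{F\ge\beta+W\}$ and $p=\nu(Z)$. By maximality and~\eqref{eq:params},
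\[
p\ge n^{-5(2U+1)}2^{-5U}\ge2^{-U^2/2},\qquad\nu(F\ge\beta+2W)\le p/n^5.
\]

\medskip
\emph{The ellipsoid.}
With probability at least $1/(U^2+1)$, the sample size satisfies $n^4/p\le\sigma<2n^4/p$. Assume that it does. The probability that some sample has $F\notin[\beta,\beta+2W)$ is at most $\sigma(2^{-U^2}+p/n^5)\le1/4$. The probability that some basic set of mass less than $1-p/2$ contains $S$ is at most $2^{O(n^3)}e^{-n^4/2}\le1/4$.

Fix an $S$ for which neither event occurs. Then $\nu(E_S\cap Z)\ge p/2$. The linear form $F(x)-(\beta+W)x_0$ has magnitude at most $W$ on $S$. So by Fact~\ref{fact:round}, there is a vector $v$, with last coordinate zero, such that
\[
\|v\|_2\le\sqrt{2d}\qquad\text{and}\qquad\langle v,\phi(x)\rangle=\frac{F(x)-\beta-W}{W}\quad\text{for all }x\in E_S\cap\{0,1\}^n.
\]

\medskip
\emph{A shifted Gaussian.}
Suppose for now that $g$ has mean $z=(8U^2/\tau)v$ instead of $0$. Let $Q$ be the standard Gaussian tail function. It satisfies $Q(\tau+t)\le e^{-\tau t}Q(\tau)$ for $t\ge0$. Since $\phi(x)$ is a unit vector, each point of $E_S\cap Z$ belongs to $R$ with probability at least $Q(\tau)$. For $y\ge0$, each point with $F(x)\le\beta+W-yW$ belongs to $R$ with probability at most $e^{-8U^2y}Q(\tau)$.

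We apply the second bound to three sets:
\begin{align*}
Y_1&=\{F<\beta+3W/4\}, & y_1&=1/4,\\
Y_2&=\{F<\beta+W\}, & y_2&=0,\\
Y_3&=\{F<0\}, & y_3&=(\beta+W)/W.
\end{align*}
Omit $Y_3$ if $\beta<0$, and omit any set of mass zero. Define
\[
\Xi=\nu(R\cap Z)-\frac p{12}\sum_je^{8U^2y_j}\,\frac{\nu(R\cap Y_j)}{\nu(Y_j)}.
\]
Then $\mathbb E[\Xi]\ge pQ(\tau)/2-3pQ(\tau)/12=pQ(\tau)/4$, and $\Xi\le1$. So the event $\mathcal E=\{\Xi\ge pQ(\tau)/8\}$ has probability at least $pQ(\tau)/8$. This is at least $e^{-\tau^2}$, because $Q(\tau)\ge e^{-(\tau+1)^2/2}/3$ and $\tau^2\ge U^5$.

On $\mathcal E$, we have $\nu(R)\ge\nu(R\cap Z)\ge e^{-\tau^2}$, and
\[
\frac{\nu(R\cap Y_j)}{\nu(R\cap Z)}\le\frac{12}p\,e^{-8U^2y_j}\,\nu(Y_j)\qquad\text{for each }j.
\]
For $j=1$, the right side is at most $12\cdot2^{U^2/2}e^{-2U^2}\le2^{-U^2}$, which gives (a). For $j=2$, we get $\nu'(Z)\ge1/(1+12/p)\ge p/16$, which is (b). For $j=3$, we have $y_3\ge1$, so the right side is at most $2^{-U^2y_3}\nu(Y_3)$, which gives (c).

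\medskip
\emph{Removing the shift.}
The density of the shifted Gaussian with respect to the standard one has second moment $e^{\|z\|_2^2}$, and $\|z\|_2^2\le128dU^4/\tau^2$. By the Cauchy--Schwarz inequality, $\mathcal E$ has probability at least $\exp(-2\tau^2-\|z\|_2^2)$ under the standard Gaussian. The choices of $\sigma$ and $S$ succeed with probability at least $1/(2U^2+2)\ge e^{-\tau^2}$. Multiplying these bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:isolation}}

\begin{proof}
Set $\rho=\sqrt{B/U^3}\ge1$, $K=\lceil8\rho U\rceil$ and $\tau^2=KU^5$. The procedure computes $E$ by Lemma~\ref{lem:scale}, and then makes $K$ random cuts. Each cut is applied to $\nu$ conditioned on $E$ and all earlier cuts. If that set has mass zero, the remaining cuts are taken to be empty. Finally, the procedure chooses $J\in\{0,\dots,K\}$ uniformly, and outputs the intersection of $E$ with the first $J$ cuts. This uses at most $K+1\le n$ basic sets and takes the stated time.

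Assume that Lemma~\ref{lem:scale} succeeds. If $E\subseteq H$, then $J=0$ gives the result. Otherwise, let $F$ be the form it provides, and write $\pi$ for the current conditional distribution. We specify values of $a$ and $\beta$ for each cut, and call the cut \emph{successful} if it satisfies the conclusion of Lemma~\ref{lem:cut}. We will show that at most $K$ successful cuts give $\pi(F<0)\le2^{-B}$. This suffices because $\{F\ge0\}\subseteq H$.

\medskip
\emph{Crossing zero.}
Fix $a=2^{1-U}$, and start with $\beta=-1$. Initially, $\pi(F<\beta)=0$ and $\pi(F\ge a)\ge2^{-U}$. While $\beta<a/2$, make a cut and replace $\beta$ by $\beta+3W/4$. By (a), the bound $\pi(F<\beta)\le2^{-U^2}$ is maintained.

If Lemma~\ref{lem:cut} gives $i\ge1$, then the new $\beta$ is at least $a$, and this phase ends. If it gives $i=0$, then $a-\beta$ is divided by $4$, and by (b) the mass $\pi(F\ge a)$ is divided by at most $16$. The gap $a-\beta$ starts below $2$, and it exceeds $2^{-U}$ as long as the phase continues. So the phase takes at most $U$ cuts, and the hypotheses of Lemma~\ref{lem:cut} hold at each of them.

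\medskip
\emph{Removing the mass below zero.}
We now have a number $\lambda\ge2^{-U}$ with $\pi(F<\lambda)\le2^{-U^2}$. Any such $\lambda$ is at most $1$, since $|F|\le1$. Make a cut with $a=\lambda$ and $\beta=(1-2^{-U})\lambda$, which meet the hypotheses of Lemma~\ref{lem:cut}. Since $\beta+W\ge\lambda$, part (c) shows that $\pi(F<0)$ is multiplied by at most $2^{-U^2\lambda/W}$.

If $i=0$, then $\lambda/W=2^U\ge n\ge B$, and we are done. If $i\ge1$, then $\beta\ge\lambda-W/2$. By (a), we may then replace $\lambda$ by $\lambda+W/4$ and repeat. There are two kinds of cuts with $i\ge1$:
\begin{itemize}
\item If $W\ge\lambda/\rho$, then $\lambda$ grows by a factor of at least $1+1/(4\rho)\ge2^{1/(4\rho)}$. Since $\lambda$ never decreases and stays in $[2^{-U},1]$, this happens at most $4\rho U$ times.
\item If $W<\lambda/\rho$, then $\pi(F<0)$ is multiplied by at most $2^{-\rho U^2}$. After $\lceil\rho U\rceil$ such cuts, it is at most $2^{-\rho^2U^3}=2^{-B}$.
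\end{itemize}
The two phases together therefore need at most $U+4\rho U+\lceil\rho U\rceil+1\le K$ cuts.

\medskip
\emph{Mass and probability.}
Since $K\le9\rho U$, we have $K\tau^2\le81BU^4$. Suppose that all the required cuts succeed and that $J$ equals their number. Then the output has mass at least
\[
2^{-U}e^{-K\tau^2}\ge2^{-BU^5/2}.
\]
The probability of this event is at least
\[
2^{-O(nb\log n/U)}\cdot\frac1{K+1}\cdot\exp\Big(-3K\tau^2-\frac{128dKU^4}{\tau^2}\Big).
\]
The last fraction equals $128d/U$, so this probability is $\exp(-O(nb\log n/U+BU^5))$, as claimed.
\end{proof}

\end{document}
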